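# On the fixed-parameter PAC learnability of conjunctive queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ten Cate, Funk, Jung and Lutz asked whether conjunctive queries (CQs) can be PAC learned in fixed-parameter tractable (FPT) time, with the size of the target query as parameter, and if not, which classes of CQs can. We prove three results. (i) Assuming the randomized Exponential Time Hypothesis (ETH), the Boolean CQs whose hypergraph lies in a given decidable class are properly FPT PAC learnable if and only if the class has bounded submodular width. (ii) Over any fixed schema with a binary relation symbol, the class of all CQs is FPT PAC learnable if and only if Clique has a randomized FPT algorithm. (iii) Assuming a stronger, non-uniform nondeterministic form of ETH, the dichotomy extends to all decidable classes of Boolean CQs that are closed under renaming relation symbols, with the width measured on cores. Without this closure property the dichotomy fails. Our lower bounds limit the size of the hypothesis only through the running time of the learner.

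## 1. Introduction

Conjunctive queries (CQs) are the select-project-join queries of relational databases. The complexity of evaluating them is governed by their structure. Under standard assumptions, the graph classes on which evaluation is fixed-parameter tractable (FPT) are those of bounded treewidth [16, 17]. The corresponding hypergraph classes are those of bounded submodular width [25].

We consider the problem of *learning* a CQ from labeled examples in the Probably Approximately Correct (PAC) model. Ten Cate, Funk, Jung and Lutz [9] showed that, unless RP = NP, this is impossible in polynomial time for every class that contains the path-CQs. They therefore proposed *FPT PAC learning*. Here the learner may spend time $f(s)\cdot\mathrm{poly}(\|E\|)$ on a sample $E$ labeled by a target query of size $s$. They observed that bounded submodular width suffices, and they asked three questions:

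- Can all CQs be learned in this sense?
- If not, which classes can?
- How does the running time depend on the parameter?

Our main result answers the second question for classes defined by their hypergraphs. Let $\mathrm{CQ}[\mathcal H]$ be the class of Boolean CQs, over arbitrary schemas, whose hypergraph belongs to $\mathcal H$. As in [9], a learner must output a query from the class being learned, unless we say otherwise.

**Theorem 1.1** (assuming randomized ETH). *Let $\mathcal H$ be a decidable class of hypergraphs. Then $\mathrm{CQ}[\mathcal H]$ is FPT PAC learnable if and only if $\mathcal H$ has bounded submodular width.*

The first question turns out to be equivalent to the randomized form of FPT versus W[1]. A *weak* learner only has to reach some fixed error below $1/2$.

**Theorem 1.2.** *Fix a schema that contains a binary relation symbol, and fix the number of free variables. The following are equivalent:*

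1. *The class of all CQs is FPT PAC learnable.*
2. *The class of all CQs is weakly FPT PAC learnable.*
3. *Clique has a bounded-error randomized FPT algorithm.*

The same proof gives a dichotomy over a fixed schema, in which the hypothesis may lie outside the class.

**Theorem 1.3** (assuming that Clique has no randomized FPT algorithm). *Fix a schema with at least three binary and two unary relation symbols. Let $\mathcal G$ be a decidable class of graphs, and let $C$ consist of the Boolean CQs whose Gaifman graph is in $\mathcal G$. If $\mathcal G$ has bounded treewidth, then $C$ is FPT PAC learnable. Otherwise, $C$ is not even weakly FPT PAC learnable with arbitrary CQs as hypotheses.*

These lower bounds do not follow from the hardness of evaluation. Indeed, with membership queries, all CQs are PAC learnable in polynomial time [9]. The usual way to turn a learner into a decision procedure is to evaluate its hypothesis on the examples [30]. That is not possible here. Any hard family of examples must be hard for query evaluation, since otherwise the learner could try all small queries. Moreover, the hypothesis may be much larger than the examples, and it may simply contain the hard instance, unsolved.

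Our proof of Theorems 1.2 and 1.3 never evaluates the hypothesis. Instead, we treat the hypothesis as a database and run a logarithmic number of rounds of arc consistency on it. If a given graph has a clique, one negative example forces every good hypothesis to pass this test. If it has none, the positive examples force every good hypothesis that passes to be too large for the learner to write down. For Theorem 1.1, we show that either this construction can be carried out inside $\mathcal H$, or all admissible hypotheses are simple enough to be inspected directly.

Under a stronger assumption we can treat more classes and more hypotheses. We can also answer the third question for the class of all Boolean CQs, up to a logarithmic factor in the exponent. The upper bound is $\|E\|^{O(s)}$ [9].

**Theorem 1.4** (assuming non-uniform nondeterministic ETH).

1. *Let $C$ be a decidable class of Boolean CQs that is closed under renaming relation symbols. If the cores of its members have bounded submodular width, then $C$ is FPT PAC learnable. Otherwise it is not, even with unions of CQs (UCQs) as hypotheses.*
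2. *Over a schema with a binary relation symbol, no PAC algorithm for Boolean CQs has polynomial sample size and running time $f(s)\cdot\|E\|^{o(s/\log s)}$, even with UCQs as hypotheses.*

The closure property cannot be dropped. Proposition 7.2 exhibits a class that is PAC learnable in polynomial time although its evaluation problem is NP-hard and W[1]-hard.

### 1.1. Related work

The lower bounds of Haussler [19], Kietz [22] and ten Cate et al. [9] concern polynomial time. They already apply to acyclic queries, which are FPT PAC learnable, so they do not bear on the questions above. Schapire [33] derives hardness of learning from hardness of evaluation, but only for hypotheses that can be evaluated efficiently. The complexity of finding and verifying fitting CQs is studied in [8].

Frameworks for parameterized learning were given by Arvind, Köbler and Lindner [2] and by Brand, Ganian and Simonov [6]. The lower bounds of [6] require the hypothesis to obey the same parameter bound as the target. Van Bergerem, Grohe and Ritzert [3] show that learning first-order queries is as hard as model checking. There, the quantifier rank of the hypothesis is bounded in terms of the parameter. The main difficulty in the model of [9] is that it has no such bound.

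Pitt and Warmuth [31] obtained arbitrary polynomial gaps for the smallest consistent automaton. Our gap construction combines two known ideas: encoding cliques by zero sums [1], and amplifying a gap by composing an instance with itself, as in [21]. It is related in spirit to the parameterized gap reductions of [18, 23]. We also use homomorphism dualities, both for trees [14, 28] and for sparse classes [26, 27]. The covering argument in Section 7 resembles those used against instance compression [13, 15].

## 2. Preliminaries

### 2.1. Conjunctive Queries

A *schema* is a finite set of relation symbols of positive arity. An *instance* is a finite set of facts, and $\mathrm{adom}(I)$ is the set of values that occur in $I$. Unless stated otherwise, CQs are Boolean. We identify a CQ with the instance whose facts are its atoms. Then $q$ holds in $I$ if and only if there is a homomorphism from $q$ to $I$, written $q\to I$. The *size* of a query, instance or schema is the number of symbols needed to write it.

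We write $I\uplus J$ for the disjoint union and $I\times J$ for the direct product. A CQ maps to $I\times J$ if and only if it maps to both factors. A CQ is a *core* if all its endomorphisms are automorphisms. Every CQ is equivalent to a core, which is unique up to isomorphism. A CQ is *self-join-free* if no relation symbol occurs in it twice. Such a CQ is a core.

The *hypergraph* of $q$ has the variables as vertices and the variable sets of the atoms as edges. Its *rank* is the largest size of an edge. In the *Gaifman graph* of $q$, two distinct variables are adjacent if they occur in a common atom. Components and treewidth refer to this graph. Hypergraphs are nonempty and have no isolated vertices or empty edges. All classes are closed under isomorphism. A class of CQs is *closed under renaming* if it is closed under injective, arity-preserving replacement of relation symbols, taken from an infinite supply.

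A *constraint system* $\Pi$ on a hypergraph or graph gives each vertex a finite domain and each edge a list of permitted assignments. If $\Pi$ is a system on the hypergraph of $q$, then $q[\Pi]$ is the instance that contains the fact
$$R((v_1,a(v_1)),\dots,(v_r,a(v_r)))$$
for each atom $R(v_1,\dots,v_r)$ of $q$ and each assignment $a$ permitted on the edge of that atom.

Projection to the first component shows that $q[\Pi]\to q$. If $\Pi$ is satisfiable, then $q\to q[\Pi]$. The converse holds when $q$ is a core, cf. [16]. Indeed, after composing with an automorphism, a homomorphism $q\to q[\Pi]$ has the form $v\mapsto(v,a(v))$, and then $a$ is a solution.

### 2.2. Complexity Assumptions

*Randomized ETH* states that, for some $\eta>0$, no bounded-error algorithm decides the satisfiability of 3CNF formulas with $\ell$ clauses in time $O(2^{\eta\ell})$. *Non-uniform nondeterministic ETH* states that, for some $\eta>0$, the unsatisfiable formulas among these have no nondeterministic circuits of size $O(2^{\eta\ell})$, cf. [7]. By sparsification [20], one may equivalently count variables instead of clauses.

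CQ evaluation, parameterized by the query, has an FPT reduction to Clique [29]. We need submodular width only through the following results.

**Theorem 2.1.**

1. ([10, 25]) *Evaluation is FPT for every class of CQs whose cores have bounded submodular width. Passing to the core does not increase submodular width.*
2. ([25, Sections 5–7]) *For every $\eta>0$ there is a $w$ such that the following holds for each fixed hypergraph $H$ of submodular width at least $w$. A 3CNF formula with $\ell$ clauses can be transformed, in time $O(2^{\eta\ell})$, into an equisatisfiable constraint system on $H$.*
3. ([24]) *There is a constant $b$ such that, for each fixed graph of treewidth at least $w\ge2$, such a transformation is possible in time $O(2^{b\ell(\log w)/w})$.*

Items 2 and 3 are the reductions by which Marx proves the lower bounds in those papers.

We also use the grid theorem [32]. Every planar graph is a minor of every graph of sufficiently large treewidth. Since such a graph contains a large subdivided wall, the minor can be found within a connected subgraph of maximum degree three.

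### 2.3. FPT PAC Learning

An *example* is an instance. For queries with free variables, it is an instance together with a tuple of its values. For a list $E$ of labeled examples, $\|E\|$ is its total size. The *error* of a hypothesis, relative to a target query and a distribution, is the probability that the two queries label a random example differently.

**Definition 2.2.** An *FPT PAC algorithm* for a class $C$, with hypotheses from a class $C'$, is a randomized algorithm for which there are a computable function $f$ and a constant $c$ with the following properties.

- Its input is a schema $\mathbf S$, a number $s\ge|\mathbf S|$, and a list $E$ of labeled examples over $\mathbf S$. Within time $f(s)\|E\|^c$, it outputs a query from $C'$ over $\mathbf S$ or gives up.
- Let $\epsilon,\delta\in(0,1)$. Let $q^*\in C$ be a query over $\mathbf S$ of size at most $s$, and let $D$ be a distribution on examples of size at most $m$. Suppose that $E$ consists of at least $f(s)(m/(\epsilon\delta))^c$ examples drawn independently from $D$ and labeled by $q^*$. Then, with probability at least $1-\delta$, the output has error at most $\epsilon$.

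The algorithm is *weak* if the second property is only required for $\delta=1/10$ and $\epsilon=1/2-\gamma$, for one constant $\gamma\in(0,1/2)$. We call $C$ *(weakly) FPT PAC learnable* if it has such an algorithm with $C'=C$.

This definition is generous to the learner, which is told a size bound and may use an FPT number of examples. A learner that needs neither, or whose time bound is only promised on correctly labeled input, satisfies the definition once it is equipped with a clock. Our lower bounds therefore apply to such learners too.

The positive halves of Theorems 1.1–1.4 follow from Theorem 2.1(1), from [29], and from the following observation of [9].

**Proposition 2.3.** *If $C$ is decidable and its evaluation problem has a bounded-error randomized FPT algorithm, then $C$ is FPT PAC learnable with polynomial sample size.*

**Proof.** Enumerate the members of $C$ over $\mathbf S$ of size at most $s$, and return the first that fits $E$. Repeat each evaluation so often that all answers are correct with probability at least $1-2^{-|E|}$. There are $s^{O(s)}$ candidates. By a union bound, $O((s\log s+\log(1/\delta))/\epsilon)$ examples suffice. □

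## 3. Constraint Systems without Small Lifts

This section contains the combinatorial core of the proof. It does not involve learning.

**Definition 3.1.** Let $G$ be a graph with a root vertex. A *lift* of $G$ is a finite graph $L$ together with a homomorphism $\pi\colon L\to G$. We say that $x$ lies *over* $\pi(x)$. The lift has *depth* $d$ if there are vertex sets $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_d$ such that

- $Z_d$ contains a vertex over the root, and
- for every $j<d$, every $x\in Z_{j+1}$ and every neighbor $u$ of $\pi(x)$, the vertex $x$ has a neighbor in $Z_j$ over $u$.

Let $\Pi$ be a constraint system on $G$. A *solution of $\Pi$ on $L$* gives each vertex $x$ a value from the domain of $\pi(x)$, such that each edge of $L$ satisfies the constraint of the edge below it.

The graph $G$ is a lift of itself of every depth. An unsatisfiable system may still have solutions on other deep lifts, such as trees. We construct systems for which all such lifts are large.

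Throughout this section, $k\ge3$ and $K=\binom k2$. Further, $\Gamma$ is a graph with $n$ vertices, where $n\ge K^{2K}$ is a power of two. Put
$$z=n^{1/K},\qquad \Delta=2K\log_2 n.$$
The *grid* is the $K\times K$ grid, rooted at a corner. We call its vertices *cells*.

### 3.1. Creating a Gap

**Lemma 3.2.** *In randomized polynomial time, one can construct a system $\Pi$ on the grid, with domains of size at most $n^{15}$, such that:*

1. *If $\Gamma$ has a $k$-clique, then $\Pi$ is satisfiable.*
2. *Otherwise, with probability at least $9/10$, the system $\Pi$ is* expanding: *every solution on a lift of depth $\Delta$ uses more than $z$ distinct pairs (cell, value).*

An expanding system is unsatisfiable, because the grid has only $K^2\le z$ cells.

**Proof.** Identify $\{1,\dots,K\}$ with the set of pairs $p=(i,j)$ where $1\le i<j\le k$. Let $\Lambda$ be the set of ordered pairs of adjacent vertices of $\Gamma$. A *selection* is a tuple $(e_1,\dots,e_K)\in\Lambda^K$. It is *consistent* if there are vertices $a_1,\dots,a_k$ with $e_{(i,j)}=(a_i,a_j)$ for all $i<j$. A consistent selection exists if and only if $\Gamma$ has a $k$-clique.

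A *key* is a pair $(p,e)$ with $p\le K$ and $e\in\Lambda$. There are at most $n^3$ keys. Let $M=n^{11}$. Independently for each key $\kappa$, each $i\le k$ and each vertex $a$, choose a vector $(\rho^\kappa_{ij}(a))_{j\ne i}$ uniformly among the vectors in $\mathbb Z_M^{k-1}$ with sum zero. For $p=(i,j)$, set
$$\omega^\kappa_p(a,b)=\rho^\kappa_{ij}(a)+\rho^\kappa_{ji}(b).$$
We say that $\kappa$ *accepts* a selection if $\sum_p\omega^\kappa_p(e_p)=0$.

Every key accepts every consistent selection. For an inconsistent selection, there are $i$ and $a$ such that the sum contains some, but not all, coordinates of the vector $(\rho^\kappa_{ij}(a))_{j\neq i}$. The contribution of these coordinates is uniform and independent of the other terms. Hence a key accepts an inconsistent selection with probability $1/M$.

We now define $\Pi$. Informally, column $p$ holds $e_p$, and row $p$ verifies that the key $(p,e_p)$ accepts the selection. The domain of the cell in row $p$ and column $p'$ consists of the triples $(e,e',\sigma)\in\Lambda\times\Lambda\times\mathbb Z_M$ such that

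- $e=e'$ if $p=p'$,
- $\sigma=\omega_1^{(p,e)}(e')$ if $p'=1$, and
- $\sigma=0$ if $p'=K$.

Adjacent cells in a column must agree on the second component. Adjacent cells in a row must agree on the first component. In addition, if the cell in row $p$ and column $p'>1$ has value $(e,e',\sigma)$, then its left neighbor must have third component $\sigma-\omega^{(p,e)}_{p'}(e')$.

A consistent selection, together with the partial sums, gives a solution. This proves item 1.

Suppose now that $\Gamma$ has no $k$-clique. A set $Y$ of keys *supports* a key $\kappa$ if $\kappa$ accepts some selection with $(p,e_p)\in Y$ for all $p$.

**Claim.** With probability at least $9/10$, every set $Y$ of keys with $1\le|Y|\le z$ supports fewer than half of its own members.

Fix a set $Y$ of size $y\le z$. It gives rise to at most $y^K\le n$ selections, all inconsistent. It therefore supports a given key with probability at most $n^{-10}$. These events are independent for different keys. Taking a union bound over $Y$ and its subsets, the claim fails with probability at most
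$$\sum_{y\ge1}n^{3y}\,2^y\,(n^{-10})^{y/2}=\sum_{y\ge1}(2/n^2)^y<1/10.$$

Assume that the property in the claim holds, and take a solution on a lift of depth $\Delta$. If a vertex lies over column $p'$ and has value $(e,e',\sigma)$, call the key $(p',e')$ its *label*. Let $Y_j$ be the set of labels of vertices in $Z_j$. These sets are nonempty and decreasing.

Let $x\in Z_{j+2K}$ have label $(p,e)$. In fewer than $K$ steps, we can walk from $x$, over column $p$, to a vertex of $Z_{j+K}$ over the diagonal cell. The value of that vertex has the form $(e,e,\sigma)$. From there we walk to both ends of row $p$. This gives a path inside $Z_j$ that lies over the whole row. All values on this path have first component $e$, and their second components form a selection accepted by $(p,e)$. Thus $Y_j$ supports every member of $Y_{j+2K}$.

If $|Y_0|\le z$, it follows that $|Y_{j+2K}|<|Y_j|/2$ for all $j\le\Delta-2K$. Then $|Y_\Delta|<z/n\le1$, a contradiction. So there are more than $z$ labels. Each label is determined by a pair (cell, value). □

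### 3.2. Amplifying the Gap

The bound $z$ is far smaller than the size of $\Pi$. We need a bound that exceeds any prescribed polynomial in that size. We obtain it by using several systems on the same graph.

Let $F_0$ be a single vertex. The graph $F_t$ consists of a *top grid* and, for each of its cells $u$, a separate copy of $F_{t-1}$ whose root is joined to $u$ by an edge. The root of $F_t$ is that of the top grid. Each $F_t$ is connected and planar.

We define systems $\Pi_{t,1},\dots,\Pi_{t,t}$ on $F_t$.

- The system $\Pi_{t,t}$ places $\Pi$ on the top grid. All vertices of the copy attached to a cell $u$ receive the domain of $u$. All edges outside the top grid carry the equality constraint.
- For $i<t$, the system $\Pi_{t,i}$ places $\Pi_{t-1,i}$ on every copy of $F_{t-1}$. The cells of the top grid have one-element domains, and the edges outside the copies are unconstrained.

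All domains have size at most $n^{15}$, whatever the value of $t$. If $\Pi$ is satisfiable, then so is every $\Pi_{t,i}$. If $\Pi$ is unsatisfiable, then so is $\Pi_{t,t}$.

**Lemma 3.3.** *Let $\Pi$ be expanding and let $J\subseteq\{1,\dots,t\}$. Let $L$ be a lift of $F_t$ of depth $t(\Delta+1)$ on which $\Pi_{t,i}$ has a solution for each $i\in J$. Then $L$ has at least $z^{|J|}$ vertices.*

**Proof.** We use induction on $t$. For $t=0$, the lift is nonempty.

Let $t>0$ and $d=(t-1)(\Delta+1)$. The vertices of $Z_{d+1}$ over the top grid induce a lift $L^\top$ of the grid of depth $\Delta$.

Let $x$ be a vertex of $L^\top$ over a cell $u$. It has a neighbor $y\in Z_d$ over the root of the copy attached to $u$. Let $L_x$ be the component of $y$ in the part of $L$ that lies over this copy. Then $L_x$ is a lift of $F_{t-1}$ of depth $d$, and $\Pi_{t-1,i}$ has a solution on it for each $i\in J\setminus\{t\}$. By induction, $L_x$ has at least $z^{|J\setminus\{t\}|}$ vertices. If $t\notin J$, we are done.

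If $t\in J$, fix a solution of $\Pi_{t,t}$ on $L$. Since $\Pi$ is expanding, $L^\top$ contains more than $z$ vertices $x$ with pairwise distinct pairs (cell, value). Every vertex of $L_x$ lies over the copy attached to the cell of $x$. By the equality constraints, it also has the same value as $x$. The corresponding graphs $L_x$ are therefore pairwise disjoint. □

The construction passes to graphs that have $F_t$ as a minor. Let $G$ be a graph whose vertex set $W$ is partitioned into the connected branch sets $B_u$ of such a minor. Root $G$ in the branch set of the root of $F_t$. Define a system $\Pi_i^G$ on $G$ as follows:

- The vertices of $B_u$ receive the domain of $u$ in $\Pi_{t,i}$.
- Edges inside a branch set carry the equality constraint.
- If $uu'$ is an edge of $F_t$, then the edges between $B_u$ and $B_{u'}$ carry its constraint.
- All other edges are unconstrained.

Then $\Pi_i^G$ is satisfiable if and only if $\Pi_{t,i}$ is.

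**Corollary 3.4.** *Let $\Pi$ be expanding. Let $L$ be a lift of $G$ of depth $|W|\,t(\Delta+1)$ on which $\Pi_i^G$ has a solution for each $i\in J$. Then $L$ has at least $z^{|J|}$ vertices.*

**Proof.** For each $u$, contract every component of the part of $L$ over $B_u$ to a single vertex over $u$. Delete the edges that do not lie over edges of $F_t$. The result is a lift of $F_t$, and it inherits the solutions because they are constant on the contracted components.

From any vertex of $B_u$, the branch set of any neighbor of $u$ can be reached in at most $|W|$ steps, leaving $B_u$ only in the last step. Hence the sets of components that meet $Z_{j|W|}$, for $0\le j\le t(\Delta+1)$, witness depth $t(\Delta+1)$. Now apply Lemma 3.3. □

## 4. A Test for Hypotheses

The test that we apply to hypotheses is arc consistency with a bounded number of rounds.

Let $q$ be a CQ and $I$ an instance. For each variable $v$ of $q$, put $X^q_0(v,I)=\mathrm{adom}(I)$. A value $a$ belongs to $X^q_{j+1}(v,I)$ if the following holds for every atom $R(v_1,\dots,v_r)$ of $q$ and every $i$ with $v_i=v$: there is a fact $R(a_1,\dots,a_r)$ in $I$ with $a_i=a$ and $a_l\in X^q_j(v_l,I)$ for all $l$.

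These sets decrease with $j$ and can be computed in polynomial time. Induction on $j$ shows the following.

- We have $v\in X^q_j(v,q)$.
- A homomorphism from $I$ to $I'$ maps $X^q_j(v,I)$ into $X^q_j(v,I')$.
- Whether $a\in X^q_j(v,I)$ depends only on the component of $a$ in $I$.

We call $v$ *pinned* in $q$ if $X^q_j(v,q)=\{v\}$ for some $j$.

Failure of the test can be expressed by a homomorphism to a single instance. This is a form of tree duality [14, 28]. We give the construction because we need the size bound.

**Lemma 4.1.** *Given a schema $\mathbf S$, a CQ $q$ over $\mathbf S$, a variable $v_0$ of $q$, and $d\ge1$, one can construct an instance $N_d$ such that, for every instance $I$ over $\mathbf S$,*
$$I\to N_d\iff X^q_d(v_0,I)=\emptyset.$$
*The construction takes time $(d+1)^{g}$, where $g$ is computable from $q$ and $\mathbf S$.*

**Proof.** A *position* is a pair $(\alpha,i)$ consisting of an atom of $q$ and one of its argument places. For a map $\tau$ from positions to $\{0,\dots,d\}$, let $\tau(v)$ be the minimum of $\tau$ over the positions where $v$ occurs. The values of $N_d$ are the maps $\tau$ with $\tau(v_0)<d$. We include the fact $R(\tau_1,\dots,\tau_r)$ if, for every atom $\alpha=R(v_1,\dots,v_r)$ of $q$ and every $i$,
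$$\tau_i(\alpha,i)\ \ge\ \min\bigl(d,\ 1+\min_l\tau_l(v_l)\bigr).$$

By induction on $j\le d$, every $\tau\in X^q_j(v,N_d)$ has $\tau(v)\ge j$. Thus $X^q_d(v_0,N_d)=\emptyset$, which gives the direction from left to right.

For the converse, let $a\in\mathrm{adom}(I)$ and $\alpha=R(v_1,\dots,v_r)$. Let $\tau_a(\alpha,i)$ be the largest $j\in\{1,\dots,d\}$ for which $I$ has a fact $R(a_1,\dots,a_r)$ with $a_i=a$ and $a_l\in X^q_{j-1}(v_l,I)$ for all $l$. If there is no such $j$, let it be $0$. Then $\tau_a(v)$ is the largest $j\le d$ with $a\in X^q_j(v,I)$. In particular, $\tau_a(v_0)<d$. Each fact of $I$ witnesses the displayed inequalities for its own values. Hence $a\mapsto\tau_a$ is a homomorphism to $N_d$. □

## 5. Non-Learnability for Bounded Arity

### 5.1. A Reduction from Clique

A learner owes us nothing on examples that no target fits. We therefore need two targets, one for graphs with a clique and one for graphs without.

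**Definition 5.1.** A class $C$ of Boolean CQs is *rich* if its relation symbols have bounded arity and, from every connected planar graph $F$, one can compute $q,q'\in C$ and sets $W,W'$ of their variables such that:

1. The variables in $W$ are pinned in $q$. They form the union of the branch sets of an $F$-minor in the Gaifman graph of $q$. The same holds for $W'$ and $q'$.
2. For some $j$, we have $X^q_j(v,q')=\emptyset$ for all $v\in W$.
3. The component of $q'$ that contains $W'$ does not map to $q$.

**Theorem 5.2.** *If a rich class has a weak FPT PAC algorithm with arbitrary CQs as hypotheses, then Clique has a bounded-error randomized FPT algorithm.*

**Proof.** Let the learner have exponent $c$ and error $1/2-\gamma$. Let $r$ bound the arities, and put $c^*=(15r+1)\,c\,(c+1)$.

Let $(\Gamma,k)$ be an input with $k\ge3$, and use the notation of Section 3. Choose a power of two $t$ with
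$$2\gamma t/K\ge c^*+1.$$
Compute $q,q',W,W'$ for the graph $F_t$. Let $G$ and $G'$ be the subgraphs of the two Gaifman graphs induced by $W$ and $W'$, and let $v_0$ be the root of $G$. Choose $j_0$ large enough to witness items 1 and 2 of Definition 5.1. All these objects depend on $k$ only. By adding isolated vertices to $\Gamma$, we may assume that $n$ is a power of two and exceeds any given computable function of $k$.

*The examples.* Construct $\Pi$ by Lemma 3.2. We regard $\Pi_i^G$ as a system on the hypergraph of $q$. The variables outside $W$ receive one-element domains, and an edge permits all assignments that satisfy the constraints between its vertices. In the same way, we regard $\Pi_t^{G'}$ as a system on the hypergraph of $q'$, and we put $Q'=q'[\Pi_t^{G'}]$.

Let $d=j_0+|W|\,t(\Delta+1)$, and let $N_d$ be given by Lemma 4.1. Define
$$I_i^+=q[\Pi^G_i]\uplus q'\quad(1\le i\le t),\qquad\qquad I^-=N_d\times(q\uplus Q').$$
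Each $I_i^+$ is labeled positive and has probability $1/(2t)$. The example $I^-$ is labeled negative and has probability $1/2$.

*The algorithm.* Run the learner on a sample of the required size, with a size bound $s$ that covers $q$, $q'$ and the schema. Let $h$ be its output. Answer that $\Gamma$ has a $k$-clique if and only if $X^q_d(v_0,h)\ne\emptyset$.

For fixed $k$ we have $d=O(\log n)$. So the size of $N_d$ is at most $n$ times a computable function of $k$. The examples therefore have size at most $g_1(k)\,n^{15r+1}$, and the learner runs for at most $g_2(k)\,n^{c^*}$ steps, where $g_1$ and $g_2$ are computable. Hence the algorithm is FPT. Taking $n>g_2(k)$, we also have
$$|h|<n^{c^*+1}.\tag{1}$$

Call $h$ *good* if it disagrees with the labels with probability at most $1/2-\gamma$. A good hypothesis satisfies $h\not\to I^-$, and the set $J=\{i\mid h\to I_i^+\}$ has at least $2\gamma t$ elements.

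*Case 1: $\Gamma$ has a $k$-clique.* All the systems are satisfiable, so $q\to I_i^+$ for all $i$. Moreover, $q\not\to N_d$, because $v_0\in X^q_d(v_0,q)$. Thus $q$ fits the examples, and $h$ is good with probability at least $9/10$.

Let $h$ be good and take $i\in J$. Since $q'\to Q'$, we have
$$h\to I_i^+\to q\uplus q'\to q\uplus Q'.$$
As $h\not\to I^-$, it follows that $h\not\to N_d$. By Lemma 4.1, the algorithm answers correctly.

*Case 2: $\Gamma$ has no $k$-clique.* With probability at least $9/10$, the system $\Pi$ is expanding. Assume that it is.

Let $q'_0$ be the component of $q'$ that contains $W'$. A homomorphism from $q'_0$ to $Q'$ must send each pinned variable $v$ to a value with first component $v$. It would thus give a solution of $\Pi_t^{G'}$, and there is none. Also, $q'_0\not\to q$ by richness. Hence $q'\not\to I^-$. Thus $q'$ fits the examples, and $h$ is good with probability at least $9/10$.

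Let $h$ be good, and suppose that there is some $x_0\in X^q_d(v_0,h)$. Let $h_0$ be the component of $x_0$. Since $X_d^q(v_0,q')=\emptyset$, we have $h_0\not\to q'$. So for each $i\in J$ there is a homomorphism $\mu_i\colon h_0\to q[\Pi_i^G]$. Define
$$Z_j=\bigcup_{v\in W}X^q_{j_0+j}(v,h_0)\qquad(0\le j\le d-j_0).$$
Let $x\in X^q_{j_0}(v,h_0)$ with $v\in W$. As $v$ is pinned, the first component of $\mu_i(x)$ is $v$ for every $i\in J$. Since $J$ is nonempty, $x$ determines $v$. We put $\pi(x)=v$.

Let $L$ be the graph on $Z_0$ in which $x$ and $y$ are adjacent if they occur in a common atom of $h_0$ and $\pi(x)\ne\pi(y)$. Each $\mu_i$ sends this atom to a fact of $q[\Pi_i^G]$. Consequently, $\pi$ is a homomorphism from $L$ to $G$, and the second components of $\mu_i$ form a solution of $\Pi_i^G$ on $L$. By the definition of the sets $X^q_j$, the sets $Z_j$ witness that $L$ has depth $d-j_0$.

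By Corollary 3.4, the number of variables of $h$ is at least
$$z^{|J|}\ \ge\ n^{2\gamma t/K}\ \ge\ n^{c^*+1}.$$
This contradicts (1). So $X^q_d(v_0,h)=\emptyset$, and the algorithm answers correctly.

In both cases, the answer is correct with probability at least $4/5$. □

### 5.2. Rich Classes

**Lemma 5.3.** *The following classes are rich:*

1. *The Boolean CQs over a schema with a binary relation symbol.*
2. *The self-join-free members of $\mathrm{CQ}[\mathcal H]$ of arity at most $r$, where $\mathcal H$ is decidable and its members of rank at most $r$ have unbounded treewidth.*
3. *The class $C$ of Theorem 1.3, where $\mathcal G$ has unbounded treewidth.*

**Proof.** In each case, the required minor exists by the grid theorem and can be found by exhaustive search.

1\. Number the cells of the $\ell\times\ell$ grid as $x_1,\dots,x_{\ell^2}$ along a Hamiltonian path. Let $p_\ell$ be the CQ with the atoms $R(x_i,x_j)$ for adjacent cells with $i<j$. For large $\ell$, put
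$$q=p_{\ell+1},\qquad q'=p_\ell\wedge R(x_1,x_3).$$
In both queries, $x_i$ is the only variable that has an incoming and an outgoing directed walk as long as the two parts into which $x_i$ divides the Hamiltonian path. The test detects such walks, so all variables are pinned. The query $q'$ has no directed walk as long as the Hamiltonian path of $q$, which gives item 2 of Definition 5.1. Finally, $q'$ contains a triangle while $q$ is bipartite, which gives item 3.

2\. Take a member of $\mathcal H$ of rank at most $r$ and large treewidth. Let $q$ have one atom for each edge, each with its own relation symbol. Let $q'$ be a copy of $q$ with fresh relation symbols. All variables are pinned with $j=1$, and items 2 and 3 are immediate.

3\. Take a graph in $\mathcal G$ that has a connected subgraph $G_0$ of maximum degree three with an $F$-minor. Root a spanning tree of $G_0$ at a leaf $u$. Every vertex then has at most two children.

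The query $q$ contains the atom $P(u)$. It has an $R_0$-atom from each vertex of the tree to its first child, and an $R_1$-atom to its second child, where these exist. Every remaining edge of the graph gives an $R_2$-atom, and every isolated vertex gives an $R_2$-loop. The query $q'$ is obtained by replacing $P$ with a second unary symbol $P'$.

By induction along the tree, all vertices of $G_0$ are pinned in both queries. The same induction gives item 2, since $q'$ has no $P$-atom. Item 3 holds since $q$ has no $P'$-atom. □

Theorem 1.3 follows, and so does Theorem 1.2 for Boolean CQs.

For CQs with free variables $y_1,\dots,y_b$, we modify the reduction for the queries of Lemma 5.3(1). Add to each example a fact $R(a,a')$ on fresh values, and use the tuple $(a,\dots,a)$. Add to both targets the atoms $R(y_i,y_i')$, where the $y_i'$ are fresh quantified variables. Every example already had an $R$-fact; for $I^-$, this follows from $q'\to N_d$. So the instances are unchanged up to homomorphic equivalence.

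A good hypothesis accepts some positive example. Its components that contain free variables therefore map to the new fact, with the free variables going to $a$. Deleting these components leaves a good Boolean hypothesis, to which we apply the test. This completes the proof of Theorem 1.2.

**Remark 5.4.** The reduction uses only $t+1$ examples. It therefore also shows that, unless Clique has a randomized FPT algorithm, no FPT algorithm finds a fitting CQ *of any size* under the promise that one of size at most $s$ exists.

## 6. The Dichotomy for Hypergraph Classes

The size of the examples in Section 5 has an exponent that depends on the arity. So that argument only covers classes which have unbounded treewidth at some fixed rank. In the remaining classes, fixing the schema bounds the treewidth of every admissible hypothesis. We exploit this with the following lemma. It is the restricted duality theorem of Nešetřil and Ossona de Mendez [26, 27], whose argument we repeat for instances.

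**Lemma 6.1.** *Fix a schema, a CQ $q$ and a number $w$. There is a finite set $\mathcal D$ of instances, in none of which $q$ holds, such that every instance $I$ of treewidth at most $w$ with $q\not\to I$ maps to a member of $\mathcal D$.*

**Proof.** Let $q$ have $p$ variables. By [26], the Gaifman graph of $I$ can be colored so that any $p$ color classes induce a graph of tree-depth at most $p$. The number of colors depends only on $p$ and $w$.

For a set $T$ of at most $p$ colors, let $I_T$ consist of the facts of $I$ whose values all have colors in $T$. Viewed as a query, $I_T$ is equivalent to a sentence of quantifier rank at most $p$. There are only finitely many such sentences up to equivalence. Hence $I_T$ is homomorphically equivalent to an instance $B_T$ from a fixed finite list. Choose a homomorphism $\mu_T\colon I_T\to B_T$.

The *type* of a value $a$ consists of its color and the tuple $(\mu_T(a))_T$, with a blank where $\mu_T(a)$ is undefined. Let $D$ be the image of $I$ under the map that sends each value to its type. Only finitely many instances $D$ arise in this way, and we let $\mathcal D$ be the set of them.

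Suppose that $q\to D$. Let $T$ be the set of colors in the image of $q$. Each fact in this image comes from a fact of $I_T$. Taking the $T$-entry of each type therefore gives $q\to B_T\to I$, a contradiction. □

The next statement needs no complexity assumption.

**Theorem 6.2.** *Let $\mathcal H$ be decidable and let $\mathrm{CQ}[\mathcal H]$ be FPT PAC learnable. Then there is a constant $b$ such that, for each fixed $H\in\mathcal H$, the satisfiability of constraint systems $\Pi$ on $H$ can be decided with bounded error in time $O(|\Pi|^b)$.*

**Proof.** Suppose first that, for some $r$, the members of $\mathcal H$ of rank at most $r$ have unbounded treewidth. By Lemma 5.3(2) and Theorem 5.2, Clique has a randomized FPT algorithm. Then so does CQ evaluation [29], and the statement follows.

Suppose now that there is no such $r$. Fix $H\in\mathcal H$. Let $q$ be a self-join-free CQ with one atom for each edge of $H$, the arity being the size of the edge. Let $q'$ be a copy with fresh relation symbols. Let $\mathbf S$ consist of the symbols of $q$ and $q'$. The hypergraph of a CQ over $\mathbf S$ has rank at most that of $H$. So there is a $w$ that bounds the treewidth of all members of $\mathrm{CQ}[\mathcal H]$ over $\mathbf S$. Let $\mathcal D$ be given by Lemma 6.1 for $q$, $w$ and the schema of $q$.

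Given $\Pi$, consider the examples
$$q[\Pi]\uplus q'\quad\text{(positive)},\qquad\qquad D\uplus q'[\Pi]\quad\text{for }D\in\mathcal D\quad\text{(negative)}.$$
If $\Pi$ is satisfiable, then $q$ fits them. Otherwise, $q'$ does.

Run the learner on a fixed distribution that gives each of these examples positive probability. Use $\delta=1/10$ and an $\epsilon$ smaller than each of these probabilities. With probability at least $9/10$, the output $h$ fits all the examples. We claim that, in this case, $\Pi$ is satisfiable if and only if $q\to h$.

If $q\to h$, then $q\to q[\Pi]\uplus q'$. Since $q$ and $q'$ share no relation symbol, $q\to q[\Pi]$. So $\Pi$ is satisfiable.

Conversely, let $\Pi$ be satisfiable. Since $h\to q\uplus q'$, we can write $h=h_1\uplus h_2$ with $h_1\to q$ and $h_2\to q'\to q'[\Pi]$. If $q\not\to h$, then $h_1\to D$ for some $D\in\mathcal D$, because $h_1$ has treewidth at most $w$. Then $h$ holds in a negative example, a contradiction.

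For fixed $q$ and $w$, whether $q\to h$ can be decided in time linear in $|h|$ [5, 11]. The examples have size $O(|\Pi|)$. Hence the exponent of the total running time depends only on the learner. □

**Proof of Theorem 1.1.** The positive half was noted in Section 2.3. Suppose that $\mathrm{CQ}[\mathcal H]$ is FPT PAC learnable and that $\mathcal H$ has unbounded submodular width. Let $b$ be as in Theorem 6.2, and let $\eta>0$. Apply Theorem 2.1(2) to a member of $\mathcal H$ of sufficiently large width. This decides 3SAT with bounded error in time $O(2^{(b+1)\eta\ell})$. Since $\eta$ is arbitrary, randomized ETH fails. □

## 7. Beyond Hypergraph Classes

### 7.1. Proofs of Unsatisfiability from a Learner

A nondeterministic circuit can verify that a hypothesis holds in an instance, by guessing a homomorphism. We use this to prove Theorem 1.4.

Call two cores $q,q'$ *independent* if no component of either maps to the other. Suppose that each 3CNF formula $\phi$ with $\ell$ clauses is transformed into equisatisfiable constraint systems on the hypergraphs of $q$ and $q'$. Write $q[\phi]$ and $q'[\phi]$ for the resulting instances.

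**Lemma 7.1.** *Let $q,q'$ be independent cores and let $T\ge\ell$. Suppose that $q[\phi]$ and $q'[\phi]$ can be computed in time $T$. Suppose also that an algorithm with UCQ hypotheses learns each of the targets $q$ and $q'$, with $\epsilon=\delta=1/20$, under all distributions on instances of the forms $q[\phi]\uplus q'$ and $q[\psi]\uplus q'[\phi]$. Suppose that it uses at most $T$ examples and $T$ steps. Then the unsatisfiable formulas with $\ell$ clauses have a nondeterministic circuit of size $T^{O(1)}$, where the exponent is an absolute constant.*

**Proof.** Formulas can be encoded with $O(\ell^2)$ bits. Let $M=10T^2$, and let $U$ be any nonempty set of unsatisfiable formulas. We construct a nondeterministic circuit of size $T^{O(1)}$ that rejects all satisfiable formulas and accepts at least a $1/(2M)$ fraction of $U$. This suffices: we repeat the construction $O(M\ell^2)$ times, each time for the formulas not yet accepted, and take the disjunction.

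Given a tuple $(\phi_1,\dots,\phi_M)$ of formulas, generate a labeled example as follows. Choose $i\le M$ and $\psi\in U$ uniformly. Then output, with equal probability,
$$q[\phi_i]\uplus q'\ \text{ as positive}\qquad\text{or}\qquad q[\psi]\uplus q'[\phi_i]\ \text{ as negative}.$$
Our *experiment* runs the learner on such examples and obtains a hypothesis $h$. It then draws a fresh uniform $\chi\in U$ and accepts if $h$ holds in $q[\chi]\uplus q'$.

Suppose that all $\phi_i$ are satisfiable. By independence, the labels are those of $q$. Each negative example is homomorphically equivalent to $q[\psi]\uplus q'$. So the final check is, up to equivalence, on a random negative example. The experiment accepts with probability at most $\delta+2\epsilon=0.15$.

Suppose instead that the tuple is uniform in $U^M$. With probability at least $0.95$, the sampled indices $i$ are distinct. Conditioned on this, the examples are independent draws from the distribution in which $\phi_i$ is replaced by a fresh uniform member of $U$. By independence of $q$ and $q'$, the labels are those of $q'$. Now the final check is on a random positive example. The experiment accepts with probability at least $0.8$. By Markov's inequality, at least half of the tuples in $U^M$ are accepted with probability at least $0.6$.

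Repeat the experiment $O(M\ell^2)$ times and take the majority. By Hoeffding's inequality and a union bound over all tuples, we can fix all random choices, including the formulas drawn from $U$, so that the majority

- rejects every tuple of satisfiable formulas, and
- accepts at least half of $U^M$.

Majority is monotone, and each acceptance is witnessed by a homomorphism. So this is computed by a nondeterministic circuit $B$ of size $T^{O(1)}$.

Call a prefix $(\phi_1,\dots,\phi_i)$ *extendable* if it can be completed by satisfiable formulas to a tuple accepted by $B$. The empty prefix is not extendable, but at least half of the full tuples in $U^M$ are. By averaging, there is a non-extendable prefix $(\phi_1,\dots,\phi_{i-1})$ such that $(\phi_1,\dots,\phi_{i-1},\phi)$ is extendable for at least a $1/(2M)$ fraction of the $\phi\in U$.

The required circuit has this prefix built in. On input $\phi$, it guesses the remaining formulas together with satisfying assignments, and runs $B$. If it accepted a satisfiable $\phi$, the prefix would be extendable. □

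**Proof of Theorem 1.4.** 1. The positive half was noted in Section 2.3. For the negative half, let $\eta>0$. Take a member of $C$ whose core $q$ has sufficiently large submodular width for Theorem 2.1(2). A copy of this member with fresh relation symbols also lies in $C$, and its core $q'$ is independent of $q$.

The examples in Lemma 7.1 have size $O(2^{\eta\ell})$. So an FPT PAC algorithm satisfies the assumptions of that lemma with $T=O(2^{b\eta\ell})$, where $b$ depends only on the learner. Since $\eta$ is arbitrary, non-uniform nondeterministic ETH fails.

2\. Subdividing the edges of a cubic expander gives a bipartite graph with $O(w)$ edges and treewidth at least $w$. Add vertices to balance the two sides, and add the edges of a Hamiltonian path $x_1,\dots,x_m$ that alternates between them. Let $p$ be the CQ with the atoms $R(x_i,x_j)$ for adjacent vertices with $i<j$. Put
$$q=p\wedge R(x_m,x_{m+1}),\qquad q'=p\wedge R(x_1,x_3).$$
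As in Lemma 5.3(1), all variables are pinned, so these are cores. They are connected and neither maps to the other. Their size is $s=\Theta(w)$.

By Theorem 2.1(3), the examples have size $2^{O(\ell(\log w)/w)}$ for fixed $w$ and large $\ell$. A sample of polynomial size obeys a bound of the same form. A learner with exponent $o(s/\log s)$ would therefore give $T=O(2^{\eta\ell})$, with $\eta$ tending to $0$ as $w$ grows. Lemma 7.1 again contradicts the assumption. □

### 7.2. A Learnable Class with Hard Evaluation

All our lower bounds use two hard targets. They can fail when the class places an easy query between any two hard ones.

**Proposition 7.2.** *Over a schema with two binary relation symbols, there is a decidable class of Boolean CQs with the following properties. Its cores have unbounded submodular width, its evaluation problem is NP-hard and W[1]-hard, and it is PAC learnable in polynomial time.*

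**Proof.** Let the symbols be $R$ and $R'$. For $i\ge1$, let $b_i$ be an $R'$-loop with an outgoing $R$-path of length $i$. For $i\ge2$, let $c_i$ be a symmetric, loopless $R'$-clique on $i$ variables, one of which has an outgoing $R$-path of length $i$. Put $q_i=b_{i-1}\uplus c_i$. The class consists of the chain
$$b_1\to q_2\to b_2\to q_3\to b_3\to\cdots.$$

Since $c_i\not\to b_{i-1}$, the core of $q_i$ contains the clique. At bounded rank, unbounded treewidth implies unbounded submodular width [10].

Given a graph, write its edges with $R'$, attach an $R$-path of length $i$ to each vertex, and add a disjoint copy of $b_{i-1}$. Then $q_i$ holds in this instance if and only if the graph has an $i$-clique. This proves both hardness claims.

A chain has VC-dimension one. By [4], it therefore suffices to find, in polynomial time, a member of the class that fits a correctly labeled sample $E$.

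Compute the least $j$ such that $b_j$ holds in no negative example. Such a $j$ exists, because the target maps to some $b_j$. It is at most $\|E\|$, because an instance $I$ that satisfies some $b_j$ with $j\ge|\mathrm{adom}(I)|$ satisfies all of them. If $b_j$ holds in all positive examples, output it. Otherwise, the target comes strictly before $b_j$ in the chain, so $j\ge2$. By the minimality of $j$, the target comes strictly after $b_{j-1}$. Hence it is $q_j$, and we output $q_j$ without evaluating it. □

## 8. Conclusion

For decidable classes of Boolean CQs defined by graphs or hypergraphs, FPT PAC learning is possible exactly where FPT evaluation is, under the randomized forms of the assumptions used to classify evaluation. On these classes, the enumeration algorithm of [9] is thus fixed-parameter tractable whenever any learner is. For the class of all CQs, our assumption is also necessary.

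Three questions remain open. First, we do not know whether randomized ETH suffices for hypergraph classes of unbounded rank when arbitrary CQs are allowed as hypotheses. Section 6 uses that the hypothesis lies in the class, and Section 7 uses the stronger assumption. Second, our lower bounds for UCQ hypotheses also need the stronger assumption, since a UCQ can memorize the few positive examples of Section 5. Third, Proposition 7.2 shows that a classification of all classes of CQs cannot be stated in terms of the widths of individual queries. It must take into account how the members of the class lie in the homomorphism order. The promise problems of Asimi, Barto and Dalmau [12] appear to be a natural starting point.
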